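# Efficiency of regular equilibria in random games with ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game with $n$ players, two strategies each and i.i.d. payoffs, an atom in the payoff distribution creates exponentially many pure equilibria, whose average social utilities spread over an interval. These equilibria rely on ties, and we ask how much of the spread is robust. For bounded nonconstant payoffs with an atom, we show that with high probability there are exponentially many regular, almost pure equilibria near every level of an explicit open interval. This remains true after adding Gaussian noise of size $o(n^{-1/2})$ to the payoffs. The scale is sharp: under vanishing noise of larger order, all almost pure equilibria have nearly the same utility, and asymptotically no equilibrium does better. For finitely supported payoffs we also show that only an exponentially small fraction of the pure equilibria are close to a regular one.

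## 1. Introduction

The prices of anarchy and stability compare the social optimum with the worst and the best Nash equilibrium. Extreme equilibria can be fragile, so it matters whether these values survive a small error in the payoffs.

Quattropani and Scarsini (2020) computed the efficiency of pure equilibria in large two-strategy games with i.i.d. payoffs, and found a dichotomy. Let $X,X'$ be two independent payoffs and let $\alpha=\mathsf P(X=X')$. If $\alpha=0$, every pure equilibrium has average social utility (ASU) close to $x_*=\mathsf E\max(X,X')$. If $\alpha>0$, there are about $(1+\alpha)^n$ pure equilibria, and the best and the worst have different limits.

The second half of this dichotomy looks like an artifact of ties. The expected number of strict equilibria is $(1-\alpha)^n$, so typically no pure equilibrium is regular. Moreover, arbitrarily small continuous noise brings the expected number of pure equilibria down to one. One may therefore hope to improve the result, and recover a single efficiency level, by keeping only robust equilibria.

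### 1.1. Our contribution

For bounded payoffs, we show that no such improvement is possible once the players may depart from a pure profile with an arbitrarily small total probability.

We construct $(1+\alpha/2)^{n-o(n)}$ almost pure equilibria that are regular. Their ASUs fill an explicit interval with $x_*$ in its interior. Regular equilibria are perfect, proper, essential and strongly stable (van Damme, 1991, Chapter 2), so none of these refinements closes the gap.

We then find the amount of Gaussian noise needed to destroy the effect. The construction works for all noise levels $o(n^{-1/2})$. For vanishing noise of larger order, the ASU of almost pure equilibria collapses to $x_*$, and that of every equilibrium is asymptotically between $\mathsf EX$ and $x_*$. For fair binary payoffs, the price of stability is below $1.05$ in the first regime and asymptotically at least $4/3$ in the second.

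Finally, the constants of Quattropani and Scarsini cannot in general be retained. Their formula gives each tied player weight $1$, and our construction gives weight $3/4$. For finitely supported payoffs we prove an upper bound with a weight strictly below $1$. We do not determine the optimal weight, or the behavior when the noise has order exactly $n^{-1/2}$.

### 1.2. Related literature

Without ties, the number of pure equilibria has a Poisson limit; see Rinott and Scarsini (2000). Amiet et al. (2021) proved exponential growth in the presence of ties and observed that strict equilibria disappear. Pradelski and Tarbush (2025) studied pure approximate equilibria. They also showed that, for payoffs uniform on a finite grid, the number of pure equilibria changes behavior when the grid has about $n$ points. Our threshold concerns exact mixed equilibria and has a different mechanism.

Mixed equilibria of random games with continuous payoffs were counted in expectation by McLennan (2005) and McLennan and Berg (2005). Berg and Weigt (1999) examined their payoffs in two-player games by methods of statistical mechanics. Collevecchio et al. (2025) considered the computation of equilibria in random two-player win-lose games. We know of no earlier result on the efficiency of refined equilibria in many-player random games with ties.

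Several of our tools are borrowed. Sign-change symmetry was used for random matrix games by Cover (1966) and for random complementarity problems by Todd (1986), among others. We use a singular value bound of Basak and Rudelson (2017), and adapt arguments of Tao and Vu (2010) and Sankar et al. (2006). The net arguments of Section 9 follow Rudelson and Vershynin (2008, 2016). As in Quattropani and Scarsini (2020), we count profiles by combining Cramér's theorem with a second moment.

### 1.3. Organization of the paper

Section 2 states the results and Section 3 collects the tools. Section 4 reduces the construction to finding small real zeros of a random polynomial system. Sections 5 and 6 find these zeros without and with noise, and Section 7 completes the construction. Sections 8 and 9 prove the two upper bounds. Section 10 treats Bernoulli payoffs.

## 2. Model and main results

Throughout, $F$ is a distribution on $[0,1]$, the variables $X,X'\sim F$ are independent, and $\alpha=\mathsf P(X=X')\in(0,1)$. Put
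$$\mu=\mathsf EX,\qquad x_*=\mathsf E\max(X,X').$$
For $\eta=\eta_n\in[0,1]$, the game $\Gamma_n^\eta$ has players $[n]$, pure profiles $\{0,1\}^n$ and payoffs
$$U_i(s)=u_i(s)+\eta\,g_i(s),$$
where $u_i(s)\sim F$ and $g_i(s)\sim N(0,1)$ are all independent. Thus $\Gamma_n^0$ is the game of Quattropani and Scarsini. We write *w.h.p.* for "with probability tending to one as $n\to\infty$".

For a mixed profile $\pi$, let $\mathsf{ASU}(\pi)$ be the average of the players' expected payoffs, and let $w(\pi)$ be the largest probability that $\pi$ gives to a pure profile. We call $\pi$ *$\varepsilon$-pure* if $w(\pi)\ge1-\varepsilon$.

An equilibrium is *regular* (Harsanyi, 1973; van Damme, 1991) if two conditions hold. Each player who does not randomize strictly prefers her strategy, and the indifference equations of the randomizing players have an invertible Jacobian with respect to their probabilities.

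For $\kappa\in[1/2,1]$, define the measure
$$\nu_\kappa(A)=2\,\mathsf P(X\in A,\ X>X')+2\kappa\,\mathsf P(X\in A,\ X=X'),$$
of total mass $1+(2\kappa-1)\alpha$. Define also
$$\Phi_\kappa(x)=\inf_{t\in\mathbb R}\log\int e^{t(y-x)}\,\nu_\kappa(dy),\qquad [x_\kappa^-,x_\kappa^+]=\{x:\Phi_\kappa(x)\ge0\}.$$
The function $\Phi_\kappa$ is concave, with maximum $\log(1+(2\kappa-1)\alpha)$. In this notation, Quattropani and Scarsini proved that the ASUs of the worst and best pure equilibria of $\Gamma_n^0$ converge to $x_1^-$ and $x_1^+$.

The measure $\nu_{1/2}$ is the law of $\max(X,X')$, so $x_{1/2}^\pm=x_*$. For $\kappa>1/2$ and $x=x_*$, the function under the infimum is strictly positive by Jensen's inequality, and it diverges as $|t|\to\infty$. Hence $\Phi_\kappa(x_*)>0$. Since $\Phi_\kappa$ is finite near $x_*$, it follows that $x_\kappa^-<x_*<x_\kappa^+$ and that $\Phi_\kappa>0$ on $(x_\kappa^-,x_\kappa^+)$.

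**Theorem 1 (Persistence).** *Suppose that $\eta\sqrt n\to0$; the value $\eta=0$ is allowed. Let $x\in(x_{3/4}^-,x_{3/4}^+)$ and $\varepsilon>0$. Then w.h.p. $\Gamma_n^\eta$ has at least*
$$\exp\big(n(\Phi_{3/4}(x)-\varepsilon)\big)$$
*regular $\varepsilon$-pure equilibria $\pi$ with $|\mathsf{ASU}(\pi)-x|\le\varepsilon$.*

**Theorem 2 (Collapse).** *Suppose that $\eta\to0$ and $\eta\sqrt n\to\infty$, and let $\varepsilon>0$. Then w.h.p. every Nash equilibrium $\pi$ of $\Gamma_n^\eta$ satisfies*
$$\mu+w(\pi)(x_*-\mu)-\varepsilon\ \le\ \mathsf{ASU}(\pi)\ \le\ x_*+\varepsilon .$$

To see where the threshold comes from, let a positive fraction of the players deviate from a pure profile, each with probability about $\varepsilon/n$. This moves every payoff difference by about $\varepsilon/\sqrt n$. The deviations can thus offset noise of smaller order, provided that they can be tuned to satisfy all the equilibrium conditions at once.

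The next theorem shows that such tuning is usually impossible.

**Theorem 3 (Loss).** *Suppose that $F$ has finite support and $\eta\sqrt n\to0$. There are $\kappa\in[3/4,1)$ and $\delta_0>0$, depending only on $F$, such that for every $\delta\in(0,\delta_0]$ the following hold w.h.p.*

*(i) At most $(1+(2\kappa-1)\alpha)^n$ pure profiles receive probability at least $1-\delta$ in some regular equilibrium.*

*(ii) Every regular $\delta$-pure equilibrium has ASU in $[x_\kappa^--2\delta,\ x_\kappa^++2\delta]$.*

## 3. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\sigma_{\min}$ the least singular value. Positive constants $c,C$ may change from line to line, and $n$ is always large. A net of a set is taken inside that set.

Fix a pure profile $s$, and let $s^S$ be obtained by switching the players in $S$. A vector $z\in[0,\infty)^n$ encodes the mixed profile in which player $j$ switches with probability $z_j/(1+z_j)$. Write $z^S=\prod_{j\in S}z_j$ and
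$$a_i(z)=\sum_{S\not\ni i}\big(U_i(s^S)-\mu\big)z^S,\qquad a_i'(z)=\sum_{S\not\ni i}\big(U_i(s^{S\cup\{i\}})-\mu\big)z^S .$$
Player $i$ earns $\mu+a_i(z)/\prod_{j\ne i}(1+z_j)$ by playing $s_i$, and the same expression with $a_i'$ by switching. Put
$$f_i(z)=a_i(z)-a_i'(z)=\sum_{S\not\ni i}(\xi_{i,S}+\eta\zeta_{i,S})z^S .$$
Here $\xi_{i,S}\sim X-X'$ and $\zeta_{i,S}\sim N(0,2)$ are the differences coming from $u$ and $g$. They are independent and symmetric.

A vector $z\ge0$ with support $K$ is an equilibrium if and only if $f(z)\ge0$ and $f_K(z)=0$. It is regular if, in addition, $f_i(z)>0$ for $i\notin K$ and $\nabla_Kf_K(z)$ is invertible.

Let $T(s)=\{i:\xi_{i,\varnothing}=0\}$ be the set of tied players. Fix $\tau>0$ so small that
$$\sum_{m<\tau n}\binom nm(2\alpha)^m(1-\alpha)^{n-m}\to0. \tag{3.1}$$
This sum is the expected number of pure equilibria of $\Gamma_n^0$ with $|T(s)|<\tau n$.

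**Lemma 1.** *Let $H:\mathbb R^k\to\mathbb R^k$ have an $L$-Lipschitz Jacobian on the closed ball of radius $r$ around $z_0$. Suppose that $\sigma_{\min}(\nabla H(z_0))\ge\lambda>0$, $\|H(z_0)\|\le\lambda r/2$ and $Lr\le\lambda/2$. Then $H$ has a zero in the ball, at which $\sigma_{\min}(\nabla H)\ge\lambda/2$.*

*Proof.* The Jacobian differs from $\nabla H(z_0)$ by at most $\lambda/2$ on the ball. Hence $z\mapsto z-\nabla H(z_0)^{-1}H(z)$ is a contraction of the ball into itself. ∎

A matrix with at most $n+1$ rows and columns and independent, centered, uniformly subgaussian entries has norm at most $C\sqrt n$ outside probability $e^{-2n}$ (Vershynin, 2018, Theorem 4.4.5). We call this the *norm bound*.

**Lemma 2.** *Let $A$ be a $k\times k$ matrix with i.i.d. off-diagonal entries distributed as $X-X'$ and deterministic diagonal entries in $[-1,1]$.*

*(i) For all $t>0$, $\ \mathsf P(\sigma_{\min}(A)\le t)\le Ct\sqrt k+Ce^{-ck}$.*

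*(ii) If the diagonal is zero, a given row is at distance at least $c\sqrt j$ from a given subspace of codimension at least $j+1$, outside probability $2e^{-cj}$.*

*(iii) If $W,W'$ are i.i.d. with variance at most $\lambda^2$, then $\mathsf P(|W-W'|<t)\ge t/(9\lambda)$ for $0<t\le\lambda$.*

*Proof.* Part (i) is Theorem 1.1 of Basak and Rudelson (2017) with $p_n=1$, combined with the norm bound.

For (ii), enlarge the subspace to one of codimension $j$ that contains the coordinate vector of the zero entry. The squared distance to it is a quadratic form given by a projection of rank $j$, with mean $j\operatorname{Var}(X-X')$. By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), it is below half its mean with probability at most $2e^{-cj}$.

For (iii), $W$ lies in an open interval of length $4\lambda$ with probability at least $3/4$. Cover this interval by at most $5\lambda/t$ disjoint half-open intervals of length $t$. By Cauchy–Schwarz, $W$ and $W'$ fall in the same one with probability at least $9t/(80\lambda)$. ∎

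**Lemma 3.** *W.h.p. the following hold for all $s$ and all $z\in\mathbb R^n$.*

*(i) $\max_i|g_i(s)|\le2\sqrt n$ and $|\sum_ig_i(s)|\le2n$.*

*(ii) $\|\nabla a(z)\|+\|\nabla a'(z)\|\le C\sqrt n\,e^{\|z\|_1}$.*

*(iii) $\|\nabla f(z)-\Xi\|\le C\sqrt n\,(\eta+e^{\|z\|_1}-1)$, where $\Xi_{ij}=\xi_{i,\{j\}}$ and $\Xi_{ii}=0$.*

*Proof.* Part (i) is a union bound. Next, $\nabla a(z)=\sum_Sz^SA^S$, where $A^S_{ij}=U_i(s^{S\cup\{j\}})-\mu$ for distinct $i,j\notin S$, and the other entries vanish. Apply the norm bound to these $4^n$ matrices, to their analogues for $a'$, and to the $2^n$ matrices $(\zeta_{i,\{j\}})$. Parts (ii) and (iii) follow from $\sum_{S\ne\varnothing}|z^S|\le e^{\|z\|_1}-1$. ∎

## 4. First moment computation

Fix $\delta\in(0,1/2)$ and let $D=\lceil\log n\rceil$. For a deterministic set $T\subseteq[n]$, the *local system with noise $\eta$* is
$$h_i(z)=\eta\zeta_{i,\varnothing}+\sum_{S\subseteq T\setminus\{i\},\ 1\le|S|\le D}(\xi_{i,S}+\eta\zeta_{i,S})z^S,\qquad i\in T,\quad z\in\mathbb R^T .$$
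When $T=T(s)$, it is a truncation of the payoff differences of the tied players.

A vector $z\in\mathbb R^T$ with support $K$ is a *$b$-certificate* if $\|z\|_1\le\delta$, $h_K(z)=0$, and all the numbers
$$|z_j|\quad(j\in K),\qquad |h_i(z)|\quad(i\in T\setminus K),\qquad \sigma_{\min}(\nabla_Kh_K(z))$$
are at least $n^{-b}$. It is *positive* if $z\ge0$ and $h(z)\ge0$.

A given certificate meets the sign conditions with probability only $2^{-|T|}$. The next lemma gains an exponential factor by using all supports together.

**Lemma 4.** *Let $m=|T|$, and let $p_K$ be the probability that there is a $b$-certificate with support $K$. Then*
$$\mathsf P(\text{there is a positive $b$-certificate})\ \ge\ \Big(\frac34\Big)^m\,2^{-m}\sum_{K\subseteq T}p_K .$$

*Proof.* For $\rho,\omega\in\{\pm1\}^T$, the system $z\mapsto(\rho_ih_i(\omega z))_{i\in T}$ has the same law as $h$, where $\omega z$ is the coordinatewise product. If $z$ is a certificate for $h$ with support $K$, then $\omega z$ is one for the new system. It is positive when
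$$\omega_j=\operatorname{sgn}z_j\quad(j\in K),\qquad \rho_i=\operatorname{sgn}h_i(z)\quad(i\notin K).$$
These conditions define a subcube $Q_K$ of $\{\pm1\}^{2m}$.

We claim that every family of subcubes of this form, indexed by a collection $\mathcal K$ of distinct sets, satisfies
$$\Big|\bigcup_{K\in\mathcal K}Q_K\Big|\ge(3/2)^m|\mathcal K| .$$
This is clear for $m=0$. For the inductive step, pick $i\in T$ and project out $(\rho_i,\omega_i)$. Let $V_0$ and $V_1$ be the projected unions over the sets with $i\notin K$ and $i\in K$, respectively. A point in exactly one of $V_0,V_1$ has at least two preimages in the union. A point in both has at least three, since one subcube prescribes only $\rho_i$ and another only $\omega_i$. The union therefore has at least $\frac32(|V_0|+|V_1|)$ points, and the claim follows.

Apply the claim to the supports of the certificates of $h$, divide by $4^m$, and take expectations. ∎

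It remains to show that $p_K\ge e^{-o(n)}$ for large $K$. This is a question about real zeros, with no sign constraints.

## 5. The case $\eta=0$

**Lemma 5.** *There is an absolute constant $b_0\ge2$ such that, for $\eta=0$ and $b=b_0$, we have $p_K\ge e^{-o(n)}$ uniformly over $K\subseteq T$ with $|K|\ge\tau n/2$.*

*Proof.* We make the linear part nearly singular and balance it against the quadratic part. Let $M=\nabla h(0)$, fix $l\in K$, and put $K'=K\setminus\{l\}$. Let $\theta=n^{-A}$ for a large absolute constant $A$. In this proof, the exponents denoted by $C$ are absolute and independent of $A$.

*Step 1: an approximate kernel vector.* Consider the square submatrices
$$M_{K',K\setminus\{j\}}\quad(j\in K),\qquad M_{K'\cup\{i\},K}\quad(i\in T\setminus K).$$
After reordering, and conditioning on at most one entry, each is of the form in Lemma 2. So w.h.p. they all have $\sigma_{\min}\ge n^{-3}$. This event does not involve row $l$.

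On this event, let $v$ be the vector supported on $K$ with $v_l=1$ and $(Mv)_{K'}=0$. Then
$$\|v\|\le n^4,\qquad |v_j|\ge n^{-4}\quad(j\in K),\qquad |(Mv)_i|\ge n^{-3}\quad(i\in T\setminus K). \tag{5.1}$$
The first two bounds follow from the identities $M_{K',K\setminus\{j\}}\,v_{K\setminus\{j\}}=-v_jM_{K',\{j\}}$. The third follows from $|(Mv)_i|=\|M_{K'\cup\{i\},K}\,v_K\|$.

Given the other rows, $\beta=(Mv)_l$ is a difference of two i.i.d. variables of variance at most $n^8$. By Lemma 2(iii), $|\beta|<\theta$ with conditional probability at least $\theta n^{-4}/9$. On the other hand, $|\beta|\ge\sigma_{\min}(M_{K,K})$, and Lemma 2(i) gives
$$\mathsf P\big(\sigma_{\min}(M_{K,K})\le\theta n^{-5}\big)=o(\theta n^{-4}).$$
Hence, with probability at least $\theta n^{-4}/10$, the above event holds and
$$\theta n^{-5}\le|\beta|\le\theta. \tag{5.2}$$

*Step 2: the quadratic part.* Let $Q$ be the quadratic part of $h$, and put
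$$q=Q_l(v)-M_{\{l\},K'}M_{K',K'}^{-1}Q_{K'}(v).$$
Fix distinct $j,j'\in K'$. Then $q$ is the sum of $\xi_{l,\{j,j'\}}v_jv_{j'}$ and a term that does not involve this coefficient. Condition on all the other coefficients. By symmetry and (5.1), $|q|\ge cn^{-8}$ with probability at least $c$. We assume this from now on. The total probability of our assumptions is at least $c\theta n^{-4}=e^{-o(n)}$.

*Step 3: an exact zero.* For $y\in\mathbb R^{K'}$ and $t\in\mathbb R$, define the polynomial map
$$G(y,t)=t^{-1}h(t(v+y))=M(v+y)+tQ(v+y)+\cdots .$$
On the ball $\|(y,t)\|\le n^{-6}$ we have $\|v+y\|_1\le n^5$. A partial derivative of order $r$ of the degree-$d$ part of $h_i$ is at most $n^{5(d-r)}$ at $v+y$. Summing geometric series shows that the first two derivatives of $G$ are bounded by $n^C$ on the ball.

We have $\|G_K(0,0)\|=|\beta|\le\theta$. The Jacobian $\nabla G_K(0,0)$ consists of the columns of $M_{K,K'}$ and the column $Q_K(v)$. The Schur complement of its block $M_{K',K'}$ is $q$, so its least singular value is at least $n^{-C}$.

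If $A$ is large, Lemma 1 gives a zero $(y,t)$ of $G_K$ with $\|(y,t)\|\le n^C\theta$ and $\sigma_{\min}(\nabla G_K(y,t))\ge n^{-C}$. By (5.1), this zero also satisfies $|v_j+y_j|\ge n^{-4}/2$ for $j\in K$, and $|G_i(y,t)|\ge n^{-3}/2$ for $i\in T\setminus K$.

We need a lower bound on $|t|$. The vector $G_K(y,0)$ has norm at most $n^C|t|$, and its components are $M_{K',K'}y$ and $\beta+M_{\{l\},K'}y$. The first gives $\|y\|\le n^C|t|$, and the second then gives $|\beta|\le n^C|t|$. By (5.2), $|t|\ge\theta n^{-C}$.

Set $z=t(v+y)$. Differentiating $h_K(t(v+y))=tG_K(y,t)$ at the zero yields
$$\nabla_Kh_K(z)\,P=t\,\nabla G_K(y,t),$$
where $P$ is the Jacobian of $(y,t)\mapsto t(v+y)$ and $\|P\|\le n^5$. Thus $\sigma_{\min}(\nabla_Kh_K(z))\ge\theta n^{-C}$. Finally, $\|z\|_1\le n^C\theta\le\delta$. So $z$ is an $(A+C)$-certificate. ∎

## 6. The case $0<\eta\ll n^{-1/2}$

**Lemma 6.** *Fix $B>0$ and suppose that $n^{-B}\le\eta=o(n^{-1/2})$. For $b=2B+4$, we have $p_K\ge e^{-o(n)}$ uniformly over $K\subseteq T$ with $|K|\ge\tau n/2$.*

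*Proof.* Let $k=|K|$. For $z\in\mathbb R^K$, write
$$h_K(z)=q+H(z),\qquad H(z)=Mz+R(z),$$
where $q=(\eta\zeta_{i,\varnothing})_{i\in K}$ and $M=\Xi_{K,K}$. The remainder $R$ contains the linear noise and all terms of higher degree. The objects $q,M,R$ are independent. We show that $-q$ falls, with probability $e^{-o(n)}$, in the image under $H$ of a set of suitable points.

*Step 1: two typical properties.* Let $\sigma_1\le\dots\le\sigma_k$ be the singular values of $M$, and let $d=\lceil n^{3/4}\rceil$. We claim that w.h.p.
$$\sigma_j\ge cj/\sqrt n\qquad(d\le j\le k), \tag{6.1}$$
$$\|\nabla^2R(z)\|\le C\sqrt n,\qquad\|\nabla R(z)\|\le C\qquad(\|z\|\le n^{-1/2}). \tag{6.2}$$

For (6.1), delete $r=\lfloor j/2\rfloor$ rows of $M$ to obtain $M'$. By Lemma 2(ii), outside probability $2ne^{-cr}$, every row of $M'$ is at distance at least $c\sqrt r$ from the span of the others. The sum of the inverse squares of these distances equals the sum of the inverse squares of the singular values of $M'$ (Tao and Vu, 2010, Lemma A.4). By interlacing, at least $j-r$ of these singular values are at most $\sigma_j$. Hence $(j-r)\sigma_j^{-2}\le Cn/r$. A union bound over $j\ge d$ gives (6.1).

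For (6.2), write $\nabla^2R(z)=\sum_{S\subseteq K}z^S\mathcal T^S$. The entries $\mathcal T^S_{ijl}$ are centered, uniformly subgaussian, and independent apart from symmetry in $j,l$. The value of $\mathcal T^S$ on three fixed unit vectors is therefore uniformly subgaussian. Take a union bound over $S$ and over three $1/6$-nets of the sphere, each of size at most $13^k$. It shows that w.h.p. all these trilinear forms have norm at most $C\sqrt n$. Since $\|z\|_1\le1$, the first bound in (6.2) follows. The second follows from it and from $\|\nabla R(0)\|\le C\eta\sqrt n$.

*Step 2: the suitable points.* Put $\theta=\max\{(\eta\sqrt n)^{1/2},n^{-1/8}\}$, which tends to zero. Let $\mathcal Z$ be the set of $z\in\mathbb R^K$ with
$$\|z\|\le10\eta/\theta,\qquad\|Mz\|\le10\eta\sqrt n,\qquad\min_j|z_j|\ge n^{-b},\qquad\sigma_{\min}(\nabla H(z))\ge n^{-b}.$$
The first condition implies $\|z\|\le\delta/\sqrt n$, and hence $\|z\|_1\le\delta$.

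Let $\tilde\sigma_j=\max(\sigma_j,\theta\sqrt n)$. Given $M$, and independently of $q$ and $R$, let $Z$ have independent $N(0,2\eta^2/\tilde\sigma_j^2)$ coordinates in the right singular basis of $M$. We claim that
$$\mathsf P(Z\in\mathcal Z)\ge0.9. \tag{6.3}$$
By Markov's inequality, each of the first two conditions fails with probability at most $1/50$. Every coordinate $Z_j$ is conditionally Gaussian with standard deviation at least $\eta/n$, so the third holds w.h.p.

For the fourth, let $J=\nabla H(Z)$, and let $J^{(i)}$ be $J$ without row $i$. Each off-diagonal entry of $J$ contains a summand $\eta\zeta_{i,\{j\}}$ that is independent of everything else. So, w.h.p., column $i$ of $J^{(i)}$ has norm at least $\eta$ for every $i$. By (6.2), we may also assume $\|J^{(i)}\|\le n^2$ whenever the first condition holds.

Condition on everything except the linear noise in row $i$, and suppose that $J^{(i)}$ has these two properties. Let $v$ be a unit vector in its kernel, and let $v_{-i}$ be $v$ without coordinate $i$. Then $\eta|v_i|\le n^2\|v_{-i}\|$, so $\|v_{-i}\|\ge\eta/(2n^2)$. Thus $(Jv)_i$ is Gaussian with standard deviation at least $\eta^2/(2n^2)$. It follows that row $i$ is within $n^{1/2-b}$ of the span of the other rows with probability at most $2n^{5/2+2B-b}=o(1/n)$. Since $\sigma_{\min}(J)$ is at least $k^{-1/2}$ times the least of these distances, (6.3) follows.

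In Steps 3 and 4, fix $M$ and $R$ satisfying (6.1) and (6.2).

*Step 3: few preimages.* Suppose that $z\ne z'$ lie in $\mathcal Z$ and $H(z)=H(z')$. Taylor's formula gives $n^{-b}\|z-z'\|\le C\sqrt n\|z-z'\|^2$, so $\|z-z'\|\ge n^{-b-1}$. Also,
$$\|M(z-z')\|=\|R(z)-R(z')\|\le C\|z-z'\|.$$
Since $\sigma_d\ge cn^{1/4}$, the projection of $z-z'$ on the first $d$ right singular directions retains at least half of its norm. The points of $\mathcal Z$ with a given image therefore project to an $(n^{-b-1}/2)$-separated subset of a $d$-dimensional unit ball. Their number is at most $(5n^{b+1})^d=e^{o(n)}$.

*Step 4: comparison of densities.* Let $\varphi$ be the density of $q$, and $\psi$ the conditional density of $Z$. Then $\psi(z)\le\varphi(Mz)\prod_j\tilde\sigma_j$. For $z\in\mathcal Z$ we have $\|R(z)\|\le C\eta/\theta$, so
$$\frac{\varphi(H(z))}{\varphi(Mz)}\ge\exp\big(-C\sqrt n/\theta-C/\theta^2\big)=e^{-o(n)} .$$
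The $j$th singular value of $\nabla H(z)$ is at least $\max(n^{-b},\sigma_j-C)$, and $\tilde\sigma_j\le n$. By (6.1),
$$\frac{|\det\nabla H(z)|}{\prod_j\tilde\sigma_j}\ge n^{-(b+1)d}\,(1-Cn^{-1/4})^k\prod_{j\ge1}\min\Big(1,\frac{cj}{\theta n}\Big)\ge e^{-o(n)},$$
because the last product is at least $e^{-\theta n/c}$. The area formula and Step 3 now give
$$\mathsf P\big(-q\in H(\mathcal Z)\mid M,R\big)\ge e^{-o(n)}\int_{\mathcal Z}\varphi(H(z))\,|\det\nabla H(z)|\,dz\ge e^{-o(n)}\int_{\mathcal Z}\psi(z)\,dz .$$

Averaging and using (6.3), we find that $h_K$ has a zero in $\mathcal Z$ with probability at least $e^{-o(n)}$. Select such a zero $z$ as a function of $h_K$. For $i\in T\setminus K$, the value $h_i(z)$ contains the independent term $\eta\zeta_{i,\varnothing}$. So all these values are at least $n^{-b}$ in modulus, outside conditional probability $n^{1+B-b}=o(1)$. In that case $z$ is a $b$-certificate. ∎

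## 7. From certificates to equilibria

*Proof of Theorem 1.* We may assume $\varepsilon<\min(\Phi_{3/4}(x),1/2)$. Let $B=5b_0+1$. If $\eta<n^{-B}$, use the local system without noise and take $b=b_0$. Otherwise use the system with noise $\eta$ and take $b=2B+4$. At least half of the subsets of $T$ have size at least $|T|/2$. Lemmas 4–6 thus give, for every fixed $\delta$,
$$\mathsf P(\text{there is a positive $b$-certificate})\ge(3/4)^{|T|}e^{-o(n)}\qquad(|T|\ge\tau n). \tag{7.1}$$

*Step 1: counting profiles.* Let $\nu^\gamma$ be defined like $\nu_{3/4}$, with $X>X'$ replaced by $X\ge X'+\gamma$. Write $\bar y$ for the average of the coordinates of $y$. By Cramér's lower bound, there is $\ell$ with
$$\nu_{3/4}^{\otimes\ell}\big(|\bar y-x|<\varepsilon/4\big)>e^{\ell(\Phi_{3/4}(x)-\varepsilon/4)} .$$
By monotone convergence, this also holds for $\nu^\gamma$ with some $\gamma>0$. Concatenating blocks of length $\ell$ gives
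$$(\nu^\gamma)^{\otimes n}\big(|\bar y-x|<\varepsilon/3\big)\ge c\,e^{n(\Phi_{3/4}(x)-\varepsilon/4)}. \tag{7.2}$$
Fix $\delta=\min(\gamma,\varepsilon)/20$. Call $s$ a *seed* if:

- every $\xi_{i,\varnothing}$ is either zero or at least $\gamma$;
- $|\frac1n\sum_iu_i(s)-x|<\varepsilon/3$ and $|T(s)|\ge\tau n$;
- the local system on $T(s)$ has a positive $b$-certificate.

The coefficients of the local system are independent of $(u_i(s),u_i(s^{\{i\}}))_{i\in[n]}$. By (7.1), (7.2) and (3.1), the number $N$ of seeds satisfies
$$\mathsf EN\ge e^{-o(n)}\Big(c\,e^{n(\Phi_{3/4}(x)-\varepsilon/4)}-o(1)\Big).$$
Whether $s$ is a seed depends only on the values of $u$ and $g$ within Hamming distance $D+1$ of $s$. Hence $\operatorname{Var}N\le(n+1)^{2D+2}\,\mathsf EN=o((\mathsf EN)^2)$. By Chebyshev's inequality, $N\ge e^{n(\Phi_{3/4}(x)-\varepsilon)}$ w.h.p.

*Step 2: removing the truncation.* Work on the event of Lemma 3(i). All noise terms are then $o(1)$, and all coefficients of $f$ are at most $2$ in modulus. On $\{\|z\|_1\le2\}$, all partial derivatives of each $f_i$ are bounded by $2e^2$, so the Jacobian is $n^2$-Lipschitz.

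On the same set, the terms of degree above $D$, and their first derivatives, sum to at most $2\sum_{r\ge D}2^r/r!$. This is smaller than any fixed power of $1/n$. If the noise was dropped, its contribution is at most $4e^2n^{1/2-B}$. So, for $z$ supported on $T(s)$ and $i\in T(s)$, the functions $f_i$ and $h_i$ differ by at most $n^{-5b}$, and so do their first derivatives in the coordinates of $T(s)$.

Let $s$ be a seed whose positive certificate has support $K$. Apply Lemma 1 to $f_K$ at the certificate, with $\lambda=n^{-b}/2$ and $r=n^{-3b}$. We obtain a zero $z\in\mathbb R^K$ with invertible Jacobian and $\|z\|_1\le2\delta$. The margins in the certificate ensure that $z_j>0$ for $j\in K$ and $f_i(z)>0$ for $i\in T(s)\setminus K$. For $i\notin T(s)$,
$$f_i(z)\ge\gamma-2(e^{2\delta}-1)-o(1)>0 .$$
Thus $z$ is a regular equilibrium. It gives $s$ probability at least $1-2\delta$, so it is $\varepsilon$-pure and its ASU is within $\varepsilon$ of $x$. Since $1-2\delta>1/2$, different seeds give different equilibria. ∎

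## 8. The case $\eta\gg n^{-1/2}$

*Proof of Theorem 2.* Encode $\pi$ by a most likely pure profile $s$ and a vector $z\in[0,1]^n$. Then $w=w(\pi)=\prod_j(1+z_j)^{-1}$. Work on the event of Lemma 3, and let $\Lambda$ be a large constant depending on $\varepsilon$.

*Case 1: $\|z\|_1>\Lambda$.* The uniform distribution on a subcube of dimension at least $d$ has an ASU that averages at least $n2^d$ independent subgaussian payoffs. There are $3^n$ subcubes. For a large constant $d$, w.h.p. all these averages are within $\varepsilon/4$ of $\mu$.

Now $\pi$ is a mixture of uniform distributions on subcubes. Indeed, free each coordinate $j$ independently with probability $2z_j/(1+z_j)\ge z_j$, and fix the others according to $s$. The dimension is below $d$ with a probability that tends to zero as $\Lambda\to\infty$. All pure profiles have $|\mathsf{ASU}|\le2$. For large $\Lambda$ we obtain $|\mathsf{ASU}(\pi)-\mu|\le\varepsilon/2$ and $w\le1/\Lambda\le\varepsilon/2$. Both claimed inequalities follow.

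*Case 2: $\|z\|_1\le\Lambda$.* Round each $z_j$ down to a multiple $\hat z_j$ of $\eta/\sqrt n$. Since $\Lambda\sqrt n/\eta=o(n)$, there are only $e^{o(n)}$ possible vectors $\hat z$. Moreover, $\|z-\hat z\|^2\le\Lambda\eta/\sqrt n=o(\eta^2)$. By Lemma 3(ii), there is a deterministic $\theta=\theta_n\to0$ such that
$$\|a(z)-a(\hat z)\|+\|a'(z)-a'(\hat z)\|\le\theta^2\eta\sqrt n .$$
Since $f(z)\ge0$, it follows that
$$f_i(\hat z)\ge-\theta\eta\quad\text{for all but at most $\theta n$ players.} \tag{8.1}$$

In equilibrium, player $i$ earns $\mu+w(1+z_i)\max(a_i(z),a_i'(z))$. By Lemma 3(i), the terms containing the factor $z_i$ add up to $O(\sqrt n)$. Setting $Y_i=\max(a_i(\hat z),a_i'(\hat z))$, we get
$$\mathsf{ASU}(\pi)=\mu+\frac wn\sum_iY_i+o(1). \tag{8.2}$$

Now fix $s$ and $\hat z$, and consider the unconditional law of the payoffs. The pairs $(a_i(\hat z),a_i'(\hat z))$ are independent. Each consists of two i.i.d. centered subgaussian variables, with constants depending only on $\Lambda$. The term $\eta\zeta_{i,\varnothing}$ ensures that $\mathsf P(|f_i(\hat z)|\le\theta\eta)\le\theta$. Exchangeability and Cauchy–Schwarz give, for $|t|\le1$,
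$$\mathsf E\Big[e^{t(Y_i-\mathsf EY_i)}\mathbf 1_{\{f_i(\hat z)\ge-\theta\eta\}}\Big]\le\tfrac12e^{Ct^2}+C\sqrt\theta .$$
Sum over the $e^{o(n)}$ possible exceptional sets in (8.1), and apply Chernoff's bound with a small fixed $|t|$. This yields
$$\mathsf P\Big((8.1)\text{ holds and }\Big|\sum_i(Y_i-\mathsf EY_i)\Big|>\varepsilon n/2\Big)\le2^{-n}e^{-cn}.$$
A union bound over $s$ and $\hat z$ lets us replace $Y_i$ by $\mathsf EY_i$ in (8.2), at a cost of $\varepsilon/2$.

Finally, $\mathsf EY_i=\frac12\mathsf E|f_i(\hat z)|$. Put $\Delta=\frac12\mathsf E|\xi_{i,\varnothing}+\eta\zeta_{i,\varnothing}|=x_*-\mu+o(1)$. Jensen's inequality gives $\mathsf EY_i\ge\Delta$, and the triangle inequality gives $\mathsf EY_i\le\Delta\prod_j(1+\hat z_j)\le\Delta/w$. Substituting these bounds proves the theorem. ∎

## 9. Most pure equilibria are lost

Let $|T|=m$. In this section $M$ has rows indexed by $T$, columns indexed by $T\cup\{0\}$, and independent entries
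$$M_{ii}=0,\qquad M_{i0}\sim N(0,2),\qquad M_{ij}\sim X-X'\ \text{ otherwise}.$$
An *$\varepsilon$-solution* is a pair $(K,v)$, where $K\subseteq T$ and $v\ge0$ is a unit vector supported in $K\cup\{0\}$, such that
$$\|(Mv)_K\|\le\varepsilon\sqrt m,\qquad\|(Mv)^-\|\le\varepsilon\sqrt m .$$
Here $(\cdot)^-$ is the coordinatewise negative part.

**Lemma 7.** *There are $\varepsilon_0,c_0>0$, depending only on $F$, such that for large $m$ an $\varepsilon_0$-solution exists with probability at most $e^{-c_0m}$.*

*Proof.* Each of the $2^m$ sets $K$ will contribute about $2^{-m}$, which is just too much. We gain the missing factor from the fact that a solution biases the row sums of $M$ upwards.

Choose $L\ge1$ so that $\|M\|\le L\sqrt m$ outside probability $e^{-m}$.

*Step 1: solutions are spread.* Call a unit vector *spread* if at least $c_1m$ of its coordinates have modulus at least $c_1/\sqrt m$. The other unit vectors are within $2c_1$ of a vector with at most $c_1m$ nonzero coordinates. They have a $5c_1$-net whose exponential growth rate tends to zero with $c_1$.

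For a fixed unit vector $v$, all coordinates of $Mv$, except possibly one, have variance at least $c$. Symmetry and the Paley–Zygmund inequality give $\mathsf P((Mv)_i\le-c)\ge c$ for these coordinates. By independence, $\|(Mv)^-\|\ge c\sqrt m$ outside probability $e^{-cm}$. Fix a small $c_1$ and take a union bound over the net. Outside probability $e^{-cm}$, all $\varepsilon$-solutions with small $\varepsilon$ are spread.

A spread vector has at least $c_1m/2$ coordinates of modulus between $c_1/\sqrt m$ and $\sqrt{2/(c_1m)}$. Applying the Berry–Esseen theorem to these coordinates gives
$$\mathsf P(|(Mv)_i|\le r)\le C(r+m^{-1/2})\qquad(v\text{ spread},\ r>0). \tag{9.1}$$
From now on, $c$ and $C$ depend only on $F$ and $c_1$.

*Step 2: the approximate kernel.* Fix $K$, let $k=|K|$, and let $V_K$ be the set of spread vectors, of any signs, supported in $K\cup\{0\}$ and satisfying $\|(Mv)_K\|\le\varepsilon\sqrt m$. Let $\mathcal A_K$ be the event that:

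(a) the rows in $K$ form a matrix of norm at most $L\sqrt m$;

(b) every $v\in V_K$ has fewer than $\gamma m$ indices $j\in K$ with $|v_j|\le\theta/\sqrt m$;

(c) $V_K$ has a $\theta\gamma$-net of size at most $e^{\gamma m}$.

We claim that, given a small $\gamma>0$, for all sufficiently small $\theta$ and then all sufficiently small $\varepsilon\le\theta$, we have $\mathsf P(\mathcal A_K^c)\le3e^{-m}$ for large $m$, uniformly in $K$.

For (b), fix $J\subseteq K$ with $|J|\ge\gamma m$. The spread vectors supported in $K\cup\{0\}$ with $\|v_J\|\le\theta$ have a $3\theta$-net of size at most $(3/\theta)^{k+1-|J|}$. For each net point, (9.1) gives $\mathsf E\exp(-(Mv)_i^2/\theta^2)\le C\theta$. Hence
$$\mathsf P\big(\|(Mv)_K\|\le(1+3L)\theta\sqrt m\big)\le C^m\theta^k .$$
So (a) holds and (b) fails with probability at most $C^m\theta^{\gamma m-1}\le e^{-m}$.

For (c), let $j=\lceil\gamma'm\rceil$ with a small $\gamma'>0$, and suppose first that $k>3j$. Expose the first $k-j$ rows of $M_{K,K}$ in order. By Lemma 2(ii), outside probability $2^m(2e^{-cj})^j\le e^{-m}$, at least $k-2j$ of them are at distance at least $c\sqrt j$ from the span of their predecessors. The product of the $k-2j$ largest singular values is then at least $(c\sqrt j)^{k-2j}$. Under (a), each is at most $L\sqrt m$. It follows that the $(k-3j)$th largest is at least $\varepsilon'\sqrt m$, where $\varepsilon'=(c\sqrt{\gamma'}/L)^{1/\gamma'}$.

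Thus $V_K$ lies within $\varepsilon/\varepsilon'$ of a subspace of dimension at most $3j+1$. This is trivially true also when $k\le3j$. If $\varepsilon\le\varepsilon'\theta\gamma/4$, we obtain a $\theta\gamma$-net of size at most $(6/(\theta\gamma))^{3j+1}$. For small $\gamma'$ this proves (c), and with it the claim.

*Step 3: the rows in $K$.* Put $Y_i=m^{-1/2}\sum_{j\in T}M_{ij}$ and let $t\in(0,1)$. Write $o_\gamma(1)$ for quantities that tend to zero with $\gamma$. Let $N_K$ be the least size of a $2\theta\gamma$-net of $V_K\cap\{v\ge0\}$.

The event $\mathcal A_K$ depends only on the rows in $K$, and is invariant under sign changes of rows and columns. Fix a matrix in $\mathcal A_K$ and give its columns random signs, which changes the signs of the net in (c) accordingly. By (b), each net point has at least $k-\gamma m$ coordinates of modulus above $\theta/\sqrt m$. If the point is within $\theta\gamma$ of the nonnegative orthant, at most $\gamma^2m$ of these coordinates are negative. The average of $N_K$ over column signs is therefore at most $2^{-k}e^{o_\gamma(1)m}$.

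Row signs do not affect $N_K$. Under (a) we have $\sum_{i\in K}Y_i^2\le L^2m$, so the average of $\exp(-t\sum_{i\in K}Y_i)$ over row signs is at most $e^{L^2t^2m/2}$. Consequently,
$$\mathsf E\Big[\mathbf 1_{\mathcal A_K}N_K\,e^{-t\sum_{i\in K}Y_i}\Big]\le2^{-k}e^{(Ct^2+o_\gamma(1))m}. \tag{9.2}$$

*Step 4: the other rows.* Fix a spread vector $v\ge0$ and a row $i$. Put $W=(Mv)_i$ and $W_j=W-M_{ij}v_j$. For $j\in T\setminus\{i\}$, symmetry of $M_{ij}$ and Lemma 2(iii) give
$$\mathsf E[M_{ij}\operatorname{sgn}W]\ge\mathsf E\big[|M_{ij}|\,\mathbf 1_{\{|W_j|<|M_{ij}|v_j\}}\big]\ge cv_j .$$
Since $v$ is spread, $\mathsf E[Y_i\mathbf 1_{\{W>0\}}]=\frac12\mathsf E[Y_i\operatorname{sgn}W]\ge c$. Expand $e^{-tY_i}$ to second order on $\{W>0\}$, and use (9.1) and Cauchy–Schwarz on $\{|W|\le\gamma\}$. This gives
$$\mathsf E\big[e^{-tY_i}\mathbf 1_{\{W\ge-\gamma\}}\big]\le\tfrac12\exp\big(-ct+Ct^2+C\sqrt\gamma\big). \tag{9.3}$$

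Let $\mathcal S_K$ be the event that $\mathcal A_K$ holds, $\|M\|\le L\sqrt m$, and there is an $\varepsilon$-solution $(K,v)$ with $v$ spread. On this event, if $\theta$ is small, one of the $N_K$ nonnegative net points satisfies $\|(Mv)^-\|\le\gamma^{3/2}\sqrt m$. For that point, $(Mv)_i\ge-\gamma$ with at most $\gamma m$ exceptions.

Condition on the rows in $K$, and sum over net points and exceptional sets. Each exceptional row contributes a factor at most $C$. By (9.2) and (9.3),
$$\sum_K\mathsf E\Big[\mathbf 1_{\mathcal S_K}e^{-t\sum_iY_i}\Big]\le e^{(Ct^2+o_\gamma(1))m}\,2^{-m}\sum_Ke^{-ct(m-|K|)}\le e^{(-c_2t+Ct^2+o_\gamma(1))m}$$
for some $c_2>0$ independent of $t$ and $\gamma$. Therefore
$$\mathsf P\Big(\bigcup_K\mathcal S_K\Big)\le\mathsf P\Big(\sum_iY_i>c_2m/2\Big)+e^{(-c_2t/2+Ct^2+o_\gamma(1))m}.$$
The first term is exponentially small by Hoeffding's inequality. So is the second, if we choose first $t$ and then $\gamma$ small. Now choose $\theta$ and $\varepsilon=\varepsilon_0$ as above, and add the failure probabilities from Step 1 and from the $2^m$ events $\mathcal A_K$. ∎

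*Proof of Theorem 3.* Work on the event of Lemma 3. Suppose that a regular equilibrium $z$ gives $s$ probability at least $1-\delta$. Then $\|z\|_1\le\prod_j(1+z_j)-1\le2\delta$, and $|f_i(z)-\xi_{i,\varnothing}|\le4\delta+o(1)$ for every $i$.

The nonzero values of $X-X'$ are bounded away from zero. Hence, for small $\delta_0$, the profile $s$ is a pure equilibrium of $\Gamma_n^0$ and $z$ is supported in $T=T(s)$. By (3.1), we may assume $m=|T|\ge\tau n$.

Form $M$ from the entries $\zeta_{i,\varnothing}$ and $\xi_{i,\{j\}}$ with $i,j\in T$, and put $v=(\eta,z_T)$. This vector is nonzero, since a pure equilibrium with ties is not regular. Lemma 3(iii) gives
$$\|f_T(z)-Mv\|\le C\sqrt n\,(\eta+\delta)\|z\|\le\varepsilon_0\sqrt m\,\|v\|$$
for small $\delta_0$. Thus $(\operatorname{supp}z,\,v/\|v\|)$ is an $\varepsilon_0$-solution.

Call $s$ a *candidate* if it is a pure equilibrium of $\Gamma_n^0$, has $m\ge\tau n$, and its matrix $M$ has an $\varepsilon_0$-solution. Let $\kappa=\max(e^{-c_0/2},3/4)$. Given $(u_i(s),u_i(s^{\{i\}}))_i$, Lemma 7 bounds the probability of the last condition by $e^{-c_0\tau n/2}\kappa^m$. The expected number of candidates with $\frac1n\sum_iu_i(s)\in A$ is therefore at most
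$$e^{-c_0\tau n/2}\,\nu_\kappa^{\otimes n}(\bar y\in A).$$
Taking $A=\mathbb R$ and applying Markov's inequality proves (i). If $A$ is the complement of $[x_\kappa^-,x_\kappa^+]$, Chernoff's bound gives $\nu_\kappa^{\otimes n}(\bar y\in A)\le2$, so w.h.p. there is no such candidate. The ASU of the equilibrium is within $\delta+o(1)$ of $\frac1n\sum_iu_i(s)$, which proves (ii). ∎

## 10. Binary payoffs

Let $F$ be Bernoulli with parameter $p\in(0,1)$. For $x\in[0,1]$,
$$\Phi_\kappa(x)=x\log\frac{2p(1-p)+2\kappa p^2}{x}+(1-x)\log\frac{2\kappa(1-p)^2}{1-x}.$$
Evaluating at the endpoints shows that $x_{3/4}^-=0$ for $p\le1-\sqrt{2/3}$, and $x_{3/4}^+=1$ for $p\ge2-\sqrt2$. In these ranges, Theorem 1 identifies the exact limit of the worst and of the best regular equilibrium, respectively.

For $p=1/2$, the game $\Gamma_n^0$ is uniform among all games with binary payoffs. Here $\mu=1/2$ and $x_*=3/4$, while
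$$[x_1^-,x_1^+]\approx[0.2271,\,1],\qquad[x_{3/4}^-,x_{3/4}^+]\approx[0.3761,\,0.9602].$$
In particular, $\Phi_{3/4}$ is positive at $0.377$ and at $0.96$. For every $\kappa<1$ we have $\Phi_\kappa<\Phi_1$ on $[0,1]$. Since $\Phi_1$ vanishes at $x_1^-$ and at $1$, this gives $x_1^-<x_\kappa^-$ and $x_\kappa^+<1$.

The optimal ASU of $\Gamma_n^0$ tends to $1$ (Quattropani and Scarsini, 2020). By Lemma 3(i), the same holds in $\Gamma_n^\eta$ when $\eta\to0$. Let $r(\pi)$ be the ratio of the optimal ASU to $\mathsf{ASU}(\pi)$. Over the pure equilibria of $\Gamma_n^0$, this ratio ranges asymptotically from $1$ to $1/x_1^-\approx4.40$. Theorems 1–3 give the following.

**Corollary 1.** *Let $p=1/2$ and $\varepsilon>0$.*

*(i) If $\eta\sqrt n\to0$, then w.h.p. there are regular $\varepsilon$-pure equilibria $\pi,\pi'$ with $r(\pi)<1.05$ and $r(\pi')>2.65$.*

*(ii) There is $\delta>0$ such that, if $\eta\sqrt n\to0$, then w.h.p. every regular $\delta$-pure equilibrium satisfies $1+\delta\le r(\pi)\le1/x_1^--\delta$.*

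*(iii) If $\eta\to0$ and $\eta\sqrt n\to\infty$, then w.h.p. every Nash equilibrium satisfies $4/3-\varepsilon\le r(\pi)\le2+\varepsilon$.*

With $\eta=0$, parts (i) and (ii) describe a fraction $1-o(1)$ of all $n$-player games with two strategies and payoffs in $\{0,1\}$.
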